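# Online Caching with Exactly Minimax Switching Regret under a Popularity Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cache holds $C$ of $N$ files, earns one unit per hit, and pays $D$ units per fetch. We compute its minimax expected regret, fetches included, against an oblivious adversary with a known *popularity budget* $L$. The request sequence may have any length and order, but at most $C$ files may be requested $L$ times or more. For all $N>C$, $L\ge1$ and $D\ge0$, the minimax regret equals $C(L+D)$ minus the expected sum of the $C$ smallest of $N$ explicit i.i.d. random variables. It is attained by a perturbed-leader policy whose expected net reward does not depend on the order of the requests. We then allow arbitrary known bounds on the sorted request counts outside the top $C$. A multi-stage version of the formula is exact when $D=0$. For $D>0$, it is correct up to an additive term that does not grow when the bounds are scaled up. For a fixed horizon $T\to\infty$, we obtain the leading constant when $N=C+1$, and determine it within a factor of $\sqrt{2\pi}$ when $N\ge2C$.

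## I. Introduction

Caching policies are increasingly judged by their *regret*, the reward lost relative to the best static cache chosen in hindsight. Paschos et al. [2] and Bhattacharjee et al. [3] gave policies with $O(\sqrt T)$ regret over $T$ requests. The latter also proved an asymptotic lower bound of $\sqrt{CT/(2\pi)}$ for a cache of size $C$ and a catalog of $N\ge2C$ files. Daniely and Mansour [4] studied regret when changing the cache is costly. For a cost of $D$ per fetch, Mukhopadhyay and Sinha [1] showed that Follow the Perturbed Leader (FTPL) with Gaussian noise has switching regret $\tilde O(\sqrt{(1+D)CT})$. Faizal et al. [5] added guarantees for stochastic requests. Both papers measure adversarial optimality against the lower bound of [3], which does not involve $D$.

For prediction with expert advice, the order of the switching regret is well understood [6]–[8]. Zhang et al. [9] found that a switching cost $\lambda$ changes the diffusion coefficient of their continuous-time potential from $\frac12$ to $\frac12+\lambda$, and used this to design algorithms. Azimzadeh and Bayraktar [10] obtained continuum limits against an adaptive adversary, where a fixed positive cost forces linear regret. Without switching costs, some games have been solved exactly. Cover [11] solved the game with two experts. Abernethy, Warmuth and Yellin [12] solved it for any number of experts by replacing the horizon with a loss budget. To our knowledge, no such solution was known for caching with a switching cost.

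*Contributions.* We determine how far the guarantee of [1] can be improved once the horizon is replaced by a budget on the request counts.

1. Suppose that at most $C$ files are requested $L$ times or more, where $L$ is known. Theorem III.1 gives the exact minimax switching regret for every $N>C$, $L$ and $D$. The optimal policy, which we call RACE, ranks files without using $C$ and fetches only the file just requested. Every minimax policy must use the same caching probabilities until $C$ files have reached $L$ requests.
2. Theorem IV.3 treats arbitrary known bounds on the sorted counts outside the top $C$, such as a Zipf envelope. It is exact for $D=0$ and has an additive error for $D>0$. As the bounds are scaled up, the switching cost multiplies the minimax regret by exactly $\sqrt{1+2D}$ in the limit.
3. Theorem V.1 carries the factor $\sqrt{1+2D}$ over to upper and lower bounds for the fixed-horizon problem of [1].

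The budget formulation and the idea of playing according to a random simulation of the future come from [12] and its extension to budgeted matrix games [13]. The case $D=0$, $N=C+1$ of Theorem III.1 is essentially the result of [12], with the uncached file as the chosen expert. Random-walk perturbations were used to limit switching in [14], and conditioning on the noise of the unrequested files is taken from [1]. Our main new ingredient is a noise distribution under which hits minus fetching costs telescope exactly. The same distribution describes the inter-arrival times of an optimal adversary.

## II. System Model

Fix $1\le C<N$ and $D\ge0$, and put $\beta=1+D$. An oblivious adversary fixes a finite request sequence $h=(f_1,\dots,f_T)$ with $f_t\in[N]$. A randomized policy $\pi$ chooses a set $S_t$ of at most $C$ files after seeing $f_1,\dots,f_{t-1}$. Let $X_i$ be the number of requests for file $i$, and let $\mathrm{top}(X)$ be the sum of the $C$ largest entries of $X$.

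*Reward/Cost structure.* The initial cache is free, as it is for the benchmark. The expected net reward and the switching regret are

$$r^\pi(h)=\mathbb E\sum_{t=1}^T\Big(\mathbf 1\{f_t\in S_t\}-D\,|S_{t+1}\setminus S_t|\Big),\qquad R^\pi(h)=\mathrm{top}(X)-r^\pi(h).$$

For full caches, this is the $\ell_1$ switching cost of [1]. We assign each update to the request that precedes it.

*Popularity budgets.* An *envelope* consists of integers

$$0=L_0<L_1<\dots<L_J=L,\qquad N=K_0>K_1>\dots>K_J=C.$$

A sequence, or its count vector, is *admissible* if at most $K_j$ files have $L_j$ or more requests, for every $j$. Equivalently, the $k$-th largest count is at most $L_j-1$ whenever $K_j<k\le K_{j-1}$. Every non-increasing list of bounds on the sorted counts outside the top $C$ has this form. The top $C$ counts, the identities of the popular files, and the order of the requests are unrestricted.

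For the class $\mathcal H$ of admissible sequences, define

$$R^*(\mathcal H)=\inf_\pi\sup_{h\in\mathcal H}R^\pi(h).$$

The policy knows $D$ and the envelope, but not the length of $h$. When $J=1$, we write $\mathcal H=\mathcal H_L$. An admissible sequence is *closed* if $C$ files have at least $L$ requests, and *open* otherwise.

*Padding.* Let $O$ be a set of $C$ most requested files, and append a request for some $i\in O$. This preserves admissibility: if $i$ thereby reaches $L_j$, then no file outside $O$ has reached $L_j$. The benchmark gains one unit and the policy gains at most one, so the regret does not decrease. Hence it suffices to prove upper bounds on closed sequences. Padding also shows that charging the update after the last request does not affect $R^*(\mathcal H)$.

## III. Performance Analysis

### A. The RACE Caching Policy

Let $\zeta$ be exponential with mean $\beta$, and let

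$$\xi=\begin{cases}0&\text{with probability }D/\beta,\\ \text{a copy of }\zeta&\text{with probability }1/\beta.\end{cases}$$

Then $\mathbb E\xi=1$ and $\operatorname{Var}\xi=1+2D$. The policy simulates how long each file would take to reach $L$ requests, and caches the $C$ files that would finish first.

> **Algorithm 1: The RACE Caching Policy**
>
> 1. Give each file a list of $L$ independent *gaps*: $L-1$ copies of $\xi$, followed by one copy of $\zeta$.
> 2. Let the *index* $I_i$ be the sum of the gaps remaining in the list of file $i$.
> 3. At each slot, cache the $C$ files with the smallest indices.
> 4. When file $i$ is requested, erase its first remaining gap, if any.

Positive indices have continuous distributions, and at most $C$ indices vanish on a sequence in $\mathcal H_L$. Thus the cache is almost surely well defined.

Let $M(X)$ be the expected sum of the $C$ smallest indices when the counts are $X$. The initial indices $\sigma_1,\dots,\sigma_N$ are i.i.d. with mean $L+D$. Each is a gamma variable with scale $\beta$ and random shape $1+\mathrm{Binomial}(L-1,1/\beta)$. Write $\sigma_{(1)}\le\dots\le\sigma_{(N)}$ for their order statistics.

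### B. Analysis of the RACE Policy with Switching Cost

> **Theorem III.1.** For all $N>C\ge1$, $L\ge1$ and $D\ge0$,
> $$R^*(\mathcal H_L)=V_L:=C(L+D)-\mathbb E\big[\sigma_{(1)}+\dots+\sigma_{(C)}\big].$$
> Moreover:
>
> (a) On every sequence in $\mathcal H_L$ with counts $X$, the expected net reward of RACE is
> $$M(0)-M(X)+\sum_{i:X_i\ge L}(X_i-L-D).\tag{1}$$
> Its regret is at most $V_L$, with equality on every closed sequence.
>
> (b) After every open sequence, any policy with worst-case regret $V_L$ on $\mathcal H_L$ caches each file with the same probability as RACE.

A small case shows the cancellation behind the theorem. Take $N=2$, $C=1$, $L=2$ and $D=1$. After one request, RACE holds the requested file with probability $5/8$. On the sequence $(1,1)$, it loses $7/8$ of a hit to the benchmark and makes $1/2$ of a fetch in expectation. On $(1,2,1)$, it loses $5/8$ of a hit and makes $3/4$ of a fetch. Both totals equal $V_2=11/8$.

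*Proof of Theorem III.1.* The upper bound rests on the following identity.

> **Lemma III.2.** Let $g$ and $u$ be independent random variables. Suppose that a request is a hit iff $g<u$, that the requested file is cached afterwards iff $0<u$, and that no other file is fetched. Put $\Delta=\min(g,u)-\min(0,u)$. The expected net reward of the slot is
> $$\mathbb E\Delta\quad\text{if }g\sim\xi,\qquad\qquad \mathbb E\Delta-D\,\mathbb P(u>0)\quad\text{if }g\sim\zeta.$$

*Proof.* Condition on $u$. If $u\le0$, then both the reward and $\Delta$ vanish. If $u>0$, the reward is $1$ when $g<u$ and $-D$ otherwise, so its mean is $1-\beta\,\mathbb P(g\ge u)$.

For $g\sim\xi$, this equals $1-e^{-u/\beta}=\mathbb E\min(\xi,u)$. For $g\sim\zeta$, it equals $1-\beta e^{-u/\beta}=\mathbb E\min(\zeta,u)-D$. ∎

Consider a request for a file $i$ with $X_i<L$. Let $g$ be the erased gap and $I_i'$ the new index. Let $\theta$ be the $C$-th smallest index among the other files, and put $u=\theta-I_i'$. Since the sequence is fixed in advance, $g$ is independent of $u$, and Lemma III.2 applies.

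The sum of the $C$ smallest indices is $\min(I_i,\theta)$ plus a term that does not involve file $i$. It therefore falls by exactly $\Delta$. So the expected net reward of the slot equals the decrease in $M$, except at the $L$-th request for the file. At that request, $u=\theta>0$ by admissibility, and the reward is smaller by $D$. Every later request for the file is a hit and changes nothing. Summing over the slots gives (1).

On a closed sequence $M(X)=0$, so (1) equals $\mathrm{top}(X)-V_L$. Padding now proves (a).

For the lower bound, define the *burst stream* on $n\le N$ files. Each file independently receives bursts at the points of a Poisson process of rate $1/\beta$. A burst consists of $B$ consecutive requests for that file, all placed at the same instant. The lengths $B$ are independent and geometric on $\{1,2,\dots\}$ with mean $\beta$. The policy sees only the resulting sequence of requests.

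> **Lemma III.3.** On the burst stream up to time $s$, every policy has expected net reward at most $Cs$.

*Proof.* The number of bursts has mean $ns/\beta$. It is independent of their lengths and of their files, which are i.i.d. uniform. It suffices to show that each burst yields at most $\beta C/n$ in expectation.

With probability at most $C/n$, the file of the burst is cached at its first request. The burst then yields at most $\mathbb EB=\beta$ in expectation.

Otherwise, condition on the file, the earlier bursts and the policy's random choices. Let $k\in\{1,2,\dots,\infty\}$ be the number of consecutive requests after which the policy would first fetch the file. If $B<k$, there are no hits. If $B\ge k$, the net reward is at most $B-k-D$. This has conditional mean zero, because $\mathbb E[B-k\mid B\ge k]=D$. ∎

Run the stream on all $N$ files, and delete each request that would make the retained sequence inadmissible. Deletions can be recognized online. A policy for the retained sequence therefore defines a policy for the full stream, which ignores deleted requests and earns at least as much. Hence Lemma III.3 also bounds the reward on the retained sequence.

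In the stream, a file's first request arrives after a time distributed as $\zeta$. Its later inter-arrival times are independent copies of $\xi$. Thus the time of its $L$-th request has the law of an initial index, and we denote it by $\sigma_i$.

Let $W$ be the $C$ files with the smallest $\sigma_i$. We use two properties of $W$:

- no request for a file in $W$ is deleted;
- $W$ is determined by the first $L$ arrival times of all the files.

Given these arrival times, a file with $\sigma_i\le s$ receives $L+D+s-\sigma_i$ requests by time $s$ in expectation. The term $D$ is the mean remainder of its current burst. Consequently, every policy has expected regret at least

$$\mathbb E\sum_{i\in W}(L+D+s-\sigma_i)\mathbf 1\{\sigma_i\le s\}-Cs.$$

Since $s\,\mathbb P(\sigma_i>s)\to0$, letting $s\to\infty$ shows that its worst-case regret is at least

$$C(L+D)-\mathbb E\sum_{i\in W}\sigma_i.\tag{2}$$

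This equals $V_L$. Part (b) is proved in Appendix A. ∎

**Discussion.** The ranking used by RACE depends only on $L$ and $D$. One ranking is therefore exactly minimax for every cache size, each on its own class $\mathcal H_L$.

For $L=1$, the policy is one phase of the randomized marking algorithm [15]. In this case $V_1=(1+D)(N-C)(H_N-H_{N-C})$, where $H_n$ is the $n$-th harmonic number. For large $L$, it resembles Gaussian FTPL, but the noise of each file shrinks as that file is requested.

The difference matters. For $C\ge2$, the anytime policy of [1], with noise scale $\alpha\sqrt t$, has unbounded regret even on $\mathcal H_1$. To see this, request one file $m^2$ times and then a second file $m$ times. With positive probability independent of $m$, the second file's Gaussian sample is more than $1/\alpha$ below all the others. On that event, all $m$ of its requests miss, while the benchmark misses nothing.

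## IV. Analysis for General Popularity Envelopes

A general envelope turns the race into an elimination race with $J$ stages. Each file has $L$ independent gaps, and its time in stage $j$ is the sum of the gaps numbered $L_{j-1}+1,\dots,L_j$. Start with $A_0=[N]$. After stage $j$, retain the set $A_j$ of the $K_j$ files in $A_{j-1}$ with the smallest cumulative times. The *winners* are $W=A_J$, and $F$ is the sum of their total times.

Let the first gap of each file have the law of $\zeta$, and let all other gaps have the law of $\xi$. Define

$$V=C(L+D)-\mathbb EF.$$

For $J=1$, this is $V_L$. We bound the minimax regret from each side in turn.

> **Proposition IV.1.** For every envelope and every $D\ge0$, we have $R^*(\mathcal H)\ge V$.

*Proof.* Use the burst stream with inadmissible requests deleted, and take its inter-arrival times as the gaps. Once a request for a file is deleted, so are all later requests for that file. By induction on $j$, the files whose $L_j$-th request is retained are exactly those in $A_j$. Thus $W=A_J$ has both properties used to derive (2), and (2) equals $V$. ∎

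> **Proposition IV.2.** For every envelope and every $D\ge0$, there is a policy that fetches only the file just requested and whose regret on $\mathcal H$ is at most
> $$V+DC\sum_{j=1}^{J-1}\ln\frac{eK_j}{C}.$$

*Proof outline.* The policy caches the winners of a simulated elimination race. The difficulty is that speeding up the requested file may eliminate a second file, and thereby let a third file win. We avoid this by coupling the races so that a displaced file passes its future stage times to the file that displaces it. The whole race then presents a single threshold to the requested file, and Lemma III.2 applies. Appendix B gives the complete proof.

The two propositions yield the following theorem.

> **Theorem IV.3.** For every envelope and every $D\ge0$,
> $$V\le R^*(\mathcal H)\le V+DC\sum_{j=1}^{J-1}\ln\frac{eK_j}{C}.$$
> In particular, $R^*(\mathcal H)=V$ whenever $D=0$ or $J=1$.

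The error term does not depend on $L_1,\dots,L_J$. It cannot be removed altogether: Appendix C gives an example with $J=2$, $D=1$ and $R^*(\mathcal H)>V$. It is small enough, however, to give the leading constant for every shape of envelope.

> **Corollary IV.4.** Fix $D$, the numbers $K_0,\dots,K_J$, and $0<\tau_1<\dots<\tau_J$. Let $L_j=\lceil\lambda\tau_j\rceil$. As $\lambda\to\infty$,
> $$R^*(\mathcal H)=(\Gamma+o(1))\sqrt{(1+2D)\lambda}.$$
> The constant $\Gamma>0$ does not depend on $D$. To define it, run $N$ independent standard Brownian motions and retain the highest $K_j$ survivors at time $\tau_j$. Then $\Gamma$ is the expected sum of the final $C$ survivors at time $\tau_J$.

*Proof.* Let $\sigma_{i,j}$ be the sum of the first $L_j$ gaps of file $i$, and put

$$Y_{i,j}=\frac{L_j+D-\sigma_{i,j}}{\sqrt{(1+2D)\lambda}}.$$

These variables are bounded in $L^2$. By the central limit theorem, they converge jointly to the Brownian values at the times $\tau_j$.

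We have $V/\sqrt{(1+2D)\lambda}=\mathbb E\sum_{i\in W}Y_{i,J}$. The sum is a continuous function of $Y$ away from ties, and its absolute value is at most $\sum_i|Y_{i,J}|$. Its expectation therefore converges to $\Gamma$, and Theorem IV.3 gives the claim.

Finally, the average of the Brownian survivors is a martingale between cuts and strictly increases at each cut. Hence $\Gamma>0$. ∎

## V. Consequences for a Fixed Horizon

Let $R_T^*$ be the minimax switching regret over all sequences of a known length $T$, as studied in [1]. Let $\mathcal G(n,C)$ be the expected sum of the $C$ largest of $n$ independent standard Gaussians.

> **Theorem V.1.**
>
> (a) If $N=2$, $C=1$ and $T=2L-1$, then $V_L-D\le R_T^*\le V_L$.
>
> (b) For fixed $N$, $C$ and $D$, every limit point of $R_T^*/\sqrt{(1+2D)T}$ as $T\to\infty$ lies in
> $$\left[\max_{C<n\le N}\frac{\mathcal G(n,C)}{\sqrt n},\ \ \frac{\mathcal G(N,C)}{\sqrt{C+1}}\right].$$
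>
> (c) For all $N$, $C$, $D$ and $T$, we have $R_T^*\le\sqrt{(1+2D)CT}$.

The proof is in Appendix D. At $D=0$, part (a) recovers Cover's value for odd horizons [11]. For $N=C+1$, the interval in (b) is a single point, and

$$R_T^*\sim\mathcal G(N,1)\sqrt{(1+2D)T/N}.$$

For $N\ge2C$, pairing the Gaussians gives $\mathcal G(2C,C)\ge C/\sqrt\pi$. Hence, as $T\to\infty$,

$$(1-o(1))\sqrt{\frac{(1+2D)CT}{2\pi}}\le R_T^*\le\sqrt{(1+2D)CT}.$$

The lower bound is that of [3] multiplied by $\sqrt{1+2D}$. The upper bound is a routine calculation with the uniform noise of [6]. Thus the logarithmic factor in [1] can be removed, after which at most a factor of $\sqrt{2\pi}$ remains to be gained asymptotically.

## VI. Conclusion and Future Research

We found the exact minimax switching regret of caching under a single known popularity budget, together with an optimal policy and a matching adversary. For general envelopes, an elimination race gives the exact value when fetching is free, and the exact leading term for every fetching cost.

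Three questions are left unanswered here. The first is the exact value when $J\ge2$ and $D>0$. The second is whether the fixed-horizon regret scales exactly as $\sqrt{1+2D}$ when $N>C+1$. This does not follow from Corollary IV.4, because a fixed-horizon policy is not told the envelope. The third is whether an exact solution exists when fetching costs differ between files.

## References

[1] S. Mukhopadhyay and A. Sinha, "Online caching with optimal switching regret," arXiv:2101.07043, 2021.

[2] G. S. Paschos, A. Destounis, L. Vigneri, and G. Iosifidis, "Learning to cache with no regrets," *IEEE INFOCOM*, 2019.

[3] R. Bhattacharjee, S. Banerjee, and A. Sinha, "Fundamental limits on the regret of online network-caching," *ACM SIGMETRICS*, 2020.

[4] A. Daniely and Y. Mansour, "Competitive ratio vs regret minimization: achieving the best of both worlds," *ALT*, 2019.

[5] F. Z. Faizal, P. Singh, N. Karamchandani, and S. Moharir, "Regret-optimal online caching for adversarial and stochastic arrivals," arXiv:2211.16051, 2022.

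[6] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. Syst. Sci.*, vol. 71, 2005.

[7] S. Geulen, B. Vöcking, and M. Winkler, "Regret minimization for online buffering problems using the weighted majority algorithm," *COLT*, 2010.

[8] J. Altschuler and K. Talwar, "Online learning over a finite action set with limited switching," *COLT*, 2018.

[9] Z. Zhang, A. Cutkosky, and I. Ch. Paschalidis, "Optimal comparator adaptive online learning with switching cost," arXiv:2205.06846, 2022.

[10] P. Azimzadeh and E. Bayraktar, "Continuum limits of prediction with expert advice under switching costs," arXiv:2612.29752, 2026.

[11] T. M. Cover, "Behavior of sequential predictors of binary sequences," *Trans. Fourth Prague Conference on Information Theory*, 1967.

[12] J. Abernethy, M. K. Warmuth, and J. Yellin, "Optimal strategies from random walks," *COLT*, 2008.

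[13] J. Abernethy and M. K. Warmuth, "Repeated games against budgeted adversaries," *NIPS*, 2010.

[14] L. Devroye, G. Lugosi, and G. Neu, "Random-walk perturbations for online combinatorial optimization," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[15] A. Fiat, R. M. Karp, M. Luby, L. A. McGeoch, D. D. Sleator, and N. E. Young, "Competitive paging algorithms," *J. Algorithms*, vol. 12, 1991.

## Appendix

### A. Proof of Theorem III.1(b)

Let $\pi$ have regret at most $V_L$ on $\mathcal H_L$. Let $y_i(h)$ be the probability that it caches $i$ after $h$. Mark the corresponding quantities for RACE with a star, and put

$$\delta(h)=r^\pi(h)-r^\star(h),\qquad \epsilon_i(h)=y_i(h)-y_i^\star(h).$$

Since RACE keeps the cache full, $\sum_i\epsilon_i(h)\le0$. Define $w(h)=\delta(h)+D\epsilon_f(h)$, where $f$ is the last request of $h$, and set $w(\emptyset)=0$.

Let $hi$ denote $h$ followed by a request for $i$. The expected number of fetches after this request is at least $y_i(hi)-y_i(h)$, and equality holds for RACE. Therefore

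$$w(hi)\le\delta(h)+\beta\epsilon_i(h).\tag{3}$$

Suppose first that $h$ becomes closed at its last request $f$. Let $h_m$ be $h$ followed by $m$ copies of $f$. By part (a), $\delta(h_m)\ge0$. Also $\epsilon_f(h_m)\in[-1,0]$, because RACE holds $f$. Using (3), we get

$$w(h_{m+1})\le w(h_m)+\epsilon_f(h_m),\qquad w(h_m)\ge D\epsilon_f(h_m)\ge-D.$$

Hence $\epsilon_f(h_m)\to0$, and $w(h)\ge\lim_m w(h_m)\ge0$.

Now generate requests at random until the sequence closes. The first request is uniform. Each later request repeats the previous one with probability $D/\beta$, and is otherwise uniform. For a nonempty open $h$, the right side of (3) has mean

$$w(h)+\frac1N\sum_i\epsilon_i(h)\le w(h).\tag{4}$$

For $h=\emptyset$, the same holds with $\beta/N$ in place of $1/N$. Thus $w$ is a supermartingale.

We have $|w(h)|=O(|h|)$. The closing time has geometric tails, since any open sequence closes within $CL$ further steps with probability at least $(\beta N)^{-CL}$. Optional stopping therefore gives $w\ge0$ throughout the process. As $w(\emptyset)=0$ and every history has positive probability, $w$ vanishes throughout.

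It follows that (3) and (4) are equalities at every open $h$. That is, $\delta(h)+\beta\epsilon_i(h)=0$ for all $i$, and $\sum_i\epsilon_i(h)=0$. Hence every $\epsilon_i(h)$ is zero. ∎

### B. Proof of Proposition IV.2

We use a modified race in which the gaps numbered $L_1,\dots,L_J$ have the law of $\zeta$, and all other gaps have the law of $\xi$. In the *race from $X$*, each file $k$ has its gaps numbered at most $X_k$ set to zero.

The cumulative time of file $k$ after stage $j$ is zero if $X_k\ge L_j$. Otherwise it is positive and continuously distributed. For admissible $X$, the race is thus almost surely well defined, and every file with $X_k\ge L_j$ belongs to $A_j$.

Write $W_X$ for the winners and $F_X$ for their total time. Put $\widetilde M(X)=\mathbb EF_X$ and $y_k(X)=\mathbb P(k\in W_X)$.

> **Lemma B.1.** Let $X$ and $X+e_i$ be admissible, with $L_{j-1}\le X_i<L_j$. Write the stage-$j$ time of file $i$ as $a'+g$ in the race from $X$, and as $a'$ in the race from $X+e_i$. The races can be coupled using a tuple $(\theta,m,U,v)$ that is independent of $(a',g)$ and satisfies $i\notin U\cup\{v\}$. In either race, if $a$ denotes the stage-$j$ time of $i$, then almost surely
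> $$F=m+\min(a,\theta),\qquad W=\begin{cases}U\cup\{i\}&\text{if }a<\theta,\\ U\cup\{v\}&\text{otherwise.}\end{cases}$$

*Proof.* Suppose first that, for some $q\ge j$, there are $K_q$ other files with counts at least $L_q$. In both races, these files form $A_q$ and have cumulative time zero. Use identical times thereafter. The conclusion holds with $\theta=0$, $m=F$ and $U\cup\{v\}=W$.

Now suppose that no such $q$ exists. Run the stages before $j$ identically in both races. File $i$ survives them with time zero. Give it a *token*, and call the other survivors *ordinary*. For $q>j$, let $z_q$ be the stage-$q$ time drawn for file $i$.

Run each stage $q\ge j$ as follows.

- There are $K_{q-1}-1\ge K_q$ ordinary files, and each uses its own stage time. The fastest $K_q-1$ of them, in cumulative time, qualify and remain ordinary.
- The token holder uses the stage time $a$ if $q=j$, and $z_q$ if $q>j$.
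- Let $v_q$ be the $K_q$-th fastest ordinary file, with cumulative time $c_q$. The faster of $v_q$ and the token holder takes the last place and holds the token.

This selects exactly the $K_q$ fastest survivors.

Fewer than $K_q$ other files have reached $L_q$, so $c_q>0$ and $X_{v_q}<L_q$. Thus none of the gaps of $v_q$ after stage $q$ has been set to zero. The same is true of $i$ after stage $j$. Giving the token holder the fresh times $z_{q+1},\dots,z_J$ in place of its own therefore preserves the law of each race.

The ordinary files and the pairs $(v_q,c_q)$ do not depend on $a$. The token's cumulative time satisfies

$$t_j=\min(a,c_j),\qquad t_q=\min(t_{q-1}+z_q,\ c_q)\quad(q>j).$$

Put $Z_q=z_{j+1}+\dots+z_q$, with $Z_j=0$, and let $\theta=\min_{j\le q\le J}(c_q-Z_q)$. The recursion gives $t_J=Z_J+\min(a,\theta)$.

The final token holder is $i$ if $a<\theta$. Otherwise it is the file $v=v_q$ at which the minimum defining $\theta$ is attained. Ties have probability zero. Let $U$ be the final $C-1$ ordinary files, and let $m$ be their total time plus $Z_J$. ∎

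*The policy.* Draw the initial cache from the law of $W_0$. On a request for $i$ with $X_i<L$, draw the next cache from the conditional law of $W_{X+e_i}$, under the coupling of Lemma B.1, given that $W_X$ equals the current cache. If $X_i\ge L$, leave the cache unchanged. By induction, the cache at counts $X$ has the law of $W_X$, and only the requested file is ever fetched.

*The caching probabilities.* The coupling shows that increasing $X_k$ cannot decrease $y_k$ and cannot increase any other $y_i$. It follows that

$$X_i\le X_k\quad\Longrightarrow\quad y_i(X)\le y_k(X).\tag{5}$$

Indeed, lower $X_k$ to $X_i$, where the two probabilities agree by symmetry, and then raise it again. All intermediate vectors are admissible.

Let $p_{j,k}$ be the probability that the $k$-th file to reach $L_j$ requests is cached just after doing so. At that moment, $k-1$ other files have at least its count. By (5), $p_{j,k}\le\min(1,C/k)$. Since $k\le K_j$,

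$$\sum_k p_{j,k}\le C\ln(eK_j/C).\tag{6}$$

*The regret.* Apply Lemma III.2 with $u=\theta-a'$. By Lemma B.1, $\Delta=F_X-F_{X+e_i}$. So a request with $X_i<L$ earns the decrease in $\widetilde M$, less $Dp_{j,k}$ if it makes $i$ the $k$-th file to reach $L_j$. A request with $X_i\ge L$ earns one unit.

On a closed sequence $\widetilde M(X)=0$. Summing over the slots and using (6), the regret is

$$CL-\widetilde M(0)+D\sum_{j,k}p_{j,k}\ \le\ C(L+D)-\widetilde M(0)+DC\sum_{j=1}^{J-1}\ln\frac{eK_j}{C}.\tag{7}$$

It remains to compare the modified race with the race defining $V$. Their first-stage times have the same law. In later stages, the modified times are stochastically at least as large, because $\zeta$ dominates $\xi$.

In both races, the survivors' future stage times are i.i.d. We may therefore assign them by current rank, and couple them so that each modified time is at least the original one. Order statistics are monotone in each coordinate. By induction, the sorted cumulative times of the survivors are at least as large in the modified race. Hence $\widetilde M(0)\ge\mathbb EF$. Substituting this in (7) and padding completes the proof. ∎

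### C. The Error Term Cannot Be Removed

Take $C=D=1$, $N\ge50$, $(L_1,K_1)=(1,2)$ and $(L_2,K_2)=(2,1)$. The winning time is at least the smaller of the two finalists' second gaps. This minimum has mean $1/4$, so $V\le11/4$.

Choose distinct files $a,b$ uniformly, choose $c\in\{a,b\}$ by a fair coin, and request $(a,b,c,c)$. The sequence is admissible, and the benchmark earns $3$.

With probability at least $1-3/(N-1)$, we have $S_1\cap\{a,b\}=\emptyset$ and $b\notin S_2$. This event is independent of the coin, and on it the first two requests miss. The last two slots yield at most $2$ if $c\in S_3$, and at most $0$ otherwise. To hold $a$ or $b$ in $S_3$, the policy must already have paid $1$, and it then holds $c$ with probability $1/2$.

The expected net reward on this event is thus at most zero. Off the event, the reward is at most $4$. Therefore $R^*(\mathcal H)\ge3-12/(N-1)>11/4\ge V$. ∎

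### D. Proof of Theorem V.1

Every sequence of length $T$ lies in $\mathcal H_L$ for $L=\lfloor T/(C+1)\rfloor+1$. Theorem III.1 gives the upper bound in (a). Corollary IV.4 with $J=1$ and $\tau_1=1$ gives the upper bound in (b).

For the lower bounds, let $\pi$ have regret at most $R$ on all sequences of length $T$. Extend it by freezing the cache after slot $T$. Padding handles shorter sequences, and each additional request adds at most one to the regret. Thus, for every $h$,

$$R^\pi(h)\le R+(|h|-T)_+.\tag{8}$$

*Part (a).* Follow $\pi$ until some file receives its $L$-th request, which happens by slot $2L-1=T$. Then cache that file forever, at a cost of at most $D$. The resulting policy has regret at most $R+D$ on $\mathcal H_L$. Hence $V_L\le R+D$.

*Part (b).* Fix $C<n\le N$ and $\varepsilon\in(0,1)$. Run the burst stream on $n$ files, without deletions, up to time $s=(1-\varepsilon)T/n$. The $n$ counts are i.i.d. compound Poisson variables with mean $s$ and variance $(s/\beta)\,\mathbb EB^2=(1+2D)s$. Therefore

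$$\mathbb E(|h|-T)_+\le\frac{\operatorname{Var}|h|}{\varepsilon T}\le\frac{1+2D}{\varepsilon}.$$

By (8), Lemma III.3, the central limit theorem and uniform integrability,

$$R\ \ge\ \mathbb E\,\mathrm{top}(X)-Cs-\frac{1+2D}{\varepsilon}\ =\ \big(\mathcal G(n,C)+o(1)\big)\sqrt{(1+2D)s}.$$

Let $T\to\infty$ and then $\varepsilon\to0$.

*Part (c).* Draw $\gamma_1,\dots,\gamma_N$ once, independently and uniformly from $[0,\eta]$. Cache the $C$ files with the largest $X_i+\gamma_i$, and put $\Psi(X)=\mathbb E\,\mathrm{top}(X+\gamma)$.

On a request for $i$, let $z$ be $X_i+\gamma_i$ minus the $C$-th largest perturbed count of the other files. The increase in $\Psi$ exceeds the expected net reward by

$$\mathbb E\big[(z+1+D)\,\mathbf 1\{-1<z\le0\}\big]\le\frac{1+2D}{2\eta},$$

because $z$ has conditional density at most $1/\eta$.

Also, $\Psi(0)\le C\eta$ and $\Psi(X)\ge\mathrm{top}(X)+C\eta/2$. The regret is therefore at most $C\eta/2+(1+2D)T/(2\eta)$. Choosing $\eta=\sqrt{(1+2D)T/C}$ proves (c). ∎
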